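# WHETHER A BAYESIAN GROUP LEARNS IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

We ask whether one can tell, from the description of a decision problem, if a large group of Bayesian agents will solve it. The agents share a prior and a utility function, receive one conditionally i.i.d. signal each, and repeatedly take myopic actions that their neighbors observe. There are finitely many states, signals, and actions. We prove that it is undecidable whether the agents eventually take the optimal action. This holds on every fixed infinite, connected, undirected network of bounded degree that contains arbitrarily long unique shortest paths. Examples are the line, the lattices $\mathbb Z^d$, and all infinite trees of bounded degree. It also holds along growing sequences of finite networks such as cycles and tori.

For each degree bound, a single signal structure and a single utility function suffice, and only the prior varies. Depending on the prior, either everybody learns a payoff-relevant bit or nobody ever learns anything about it. No agent is ever close to indifference. The construction uses many states, a purpose-built utility function, and signals that rule out some states.

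## 1. INTRODUCTION

A group may hold enough information to make the right decision and still fail to make it, because its members see each other's recommendations and not each other's evidence. Finding out when this happens is a central aim of the theory of social learning. Rational agents who observe one another tend to agree (Aumann (1976); Geanakoplos and Polemarchakis (1982); Gale and Kariv (2003); Rosenberg et al. (2009)). The harder question is whether they agree on the right action.

Several answers are known. Mossel et al. (2014) study agents who repeatedly announce the more likely of two states. They prove learning on all large connected undirected networks when the signal distributions are mutually absolutely continuous and private beliefs are non-atomic. For agents who act once and in sequence, there are criteria due to Smith and Sørensen (2000) and Acemoglu et al. (2011) with two states. Kartik et al. (2024) characterize learning from every prior in the sequential model with general states and preferences.

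Jadbabaie et al. (2017) study repeated actions with general finite states, signals, and utilities. They ask which signal structures and networks lead the agents to the action that their pooled information would recommend. Their own results concern computation: an exponential-time algorithm for the agents' actions, faster algorithms on special networks, and $\mathcal{NP}$-hardness when beliefs are revealed. Hązła et al. (2019, 2021) prove hardness for binary actions, up to PSPACE-hardness, and Kanoria and Tamuz (2013) give a faster algorithm on trees. These results describe the work that one agent must do at a given time. They leave open the possibility that the long-run outcome obeys a simple criterion, as it does in the setting of Mossel et al. (2014).

We show that no computable criterion exists. Fix any infinite, connected, undirected network of bounded degree with arbitrarily long unique shortest paths. Then no algorithm can decide whether identical agents with i.i.d. signals learn on that network. The network is not designed by the reduction, and the same decision problems work on all such networks with a given degree bound. It follows that the time and the group size needed for learning have no computable bound. We know of no earlier undecidability result for this model.

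The proof has to overcome three difficulties. First, an agent's past affects her action only through her posterior. We therefore store the counters of a machine in the logarithm of that posterior. Second, agents with common preferences imitate each other, so an action that carries a computation tends to spread and mix with copies of itself. We let the computation run only at the front of a wave of news, with a better-paying action following one round behind. Along a unique shortest path the computation stays ahead. Third, loops in the network can deliver two copies of a computation to one agent. We remove this possibility by a local test in the first round. The outcome is an exact description of every agent's Bayesian action, at every time, on every connected undirected network within the degree bound.

Several ingredients have precedents. Counter machines (Minsky (1967)) were used to prove undecidability for piecewise affine systems by Blondel et al. (2001) and for constrained random walks by Gamarnik (2002). Madani et al. (2003) prove undecidability for planning under partial observation. There a controller acts on a changing state, whereas our state is fixed and our agents are myopic. The form of our result, a local rule with an undecidable large-scale property, is analogous to that of Cubitt et al. (2015). We use the standard encoding of a walk by flow conservation, and the simplest form of secret sharing (cf. Shamir (1979)). That signals can be useless separately and decisive together, and thereby block aggregation, goes back to Geanakoplos and Polemarchakis (1982).

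Section 2 sets out the model and Section 3 states the results. Section 4 builds the decision problem. Section 5 describes the agents' behavior and derives the main theorem, and Section 6 discusses its limits. The verification that this behavior is Bayesian is in Appendix A.

## 2. LEARNING IN A GROUP DECISION PROCESS

### 2.1. *The Model*

A *network* $\mathcal G$ is a connected, undirected, locally finite graph with at least two vertices, which are the agents. We write $B(i,t)$ for the set of agents within distance $t$ of agent $i$.

An *environment* consists of finite sets $\Theta$, $\mathcal S$, $\mathcal A$ of states, signals, and actions, a full-support prior $\nu$ on $\Theta$, distributions $\mathbb P_\theta$ on $\mathcal S$, and a utility $u:\mathcal A\times\Theta\to\mathbb Q$. All probabilities are rational. The network and the environment are common knowledge.

The state $\theta$ is drawn from $\nu$. Given $\theta$, the agents receive independent signals with law $\mathbb P_\theta$. The *history* of agent $i$ at time $t=0,1,\ldots$ consists of her signal and her neighbors' actions before $t$. She takes an action $\mathbf a_{i,t}$ that maximizes her expected utility given this history, breaking ties by a fixed order. This is the model of Jadbabaie et al. (2017) with identical agents. By induction on $t$, the action $\mathbf a_{i,t}$ depends only on the signals in $B(i,t)$.

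**DEFINITION 1 (Margin)** *An environment has margin $\gamma>0$ on $\mathcal G$ if, at every history of positive probability, one action has expected utility at least $\gamma$ above that of every other action.*

### 2.2. *The Learning Problem*

**DEFINITION 2 (Learning)** *Let $\lambda(\mathcal G)$ be the probability that every agent, from some time on, takes only actions that maximize $u(\cdot,\theta)$. The agents learn on an infinite network if $\lambda(\mathcal G)=1$. They learn along a sequence of finite networks if $\lambda(\mathcal G_n)\to1$.*

**PROBLEM 1 (GROUP-LEARNING)** *An infinite network, or a sequence of finite networks, is fixed. Given an environment, determine whether the agents learn.*

**DEFINITION 3 (Unique shortest paths)** *A path is a unique shortest path if every other path with the same endpoints is longer. We write $\ell(\mathcal G)$ for the supremum of the lengths of such paths.*

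Every subpath of a unique shortest path is again one. All paths in a tree qualify, and so do segments parallel to an axis in $\mathbb Z^d$. If the ball of radius $r$ around some agent is a tree of depth $r$, then $\ell(\mathcal G)\ge r$. Hence $\ell=\infty$ for infinite trees and for $\mathbb Z^d$. Likewise $\ell\to\infty$ along growing cycles, tori of growing side length, and regular graphs of growing girth.

## 3. UNDECIDABILITY OF GROUP-LEARNING

A *two-counter machine* has two nonnegative integer counters and finitely many labels, including an initial label and a halting label $f$. At each label other than $f$ it does one of two things:

- it increments a specified counter and moves to a specified label;
- it tests a specified counter, moving to one label if the counter is zero, and otherwise decrementing it and moving to another.

We use the following fact (Minsky (1967), Chapter 14). There is a two-counter machine $M$ such that the halting problem reduces to deciding, given $k$, whether $M$ halts from the counter values $(k,0)$. Fix this machine.

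**THEOREM 1 (Learning encodes halting)** *For every $D\ge2$ there are a state space, a signal structure, a utility function with 58 actions, a function $\eta:\Theta\to\{\pm1\}$, and a computable sequence of priors $\nu_0,\nu_1,\ldots$ with the following properties. In each state the unique optimal action is to announce $\eta$. Under the prior $\nu_k$, on every network $\mathcal G$ with degrees at most $D$:*

1. *The environment has margin $1/2$.*
2. *If $M$ does not halt on $k$, then every agent always assigns probability $1/2$ to $\eta=1$, and no agent ever takes the optimal action.*
3. *If $M$ halts on $k$ after $T$ steps, then*
$$\lambda(\mathcal G)\ \ge\ 1-(1-\pi)^{\lfloor \ell(\mathcal G)/(6T+8)\rfloor},$$
*where $\pi>0$ depends only on $k$ and $D$. No agent takes the optimal action before time $3T+4$, and none ever does if there are at most $3T+3$ agents.*

In the second case the information is present in the group. There are two kinds of signals, each with positive probability in every state, such that one signal of each kind determines $\eta$. Pooling the signals of a large group would therefore give the optimal action with probability close to one.

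**COROLLARY 1 (Undecidability)** *GROUP-LEARNING is undecidable on every infinite network of bounded degree with $\ell(\mathcal G)=\infty$. It is also undecidable along every sequence of finite networks of uniformly bounded degree with $\ell(\mathcal G_n)\to\infty$. Both statements remain true when only the prior varies, and under the promise that $\lambda(\mathcal G)$, or the limit of $\lambda(\mathcal G_n)$, is either zero or one.*

PROOF: By Theorem 1, the agents learn under $\nu_k$ exactly when $M$ halts on $k$, and otherwise $\lambda=0$. *Q.E.D.*

**REMARK 1 (Time, size, and provability)** The halting time of $M$ has no computable upper bound in terms of $k$. By part 3, the same is true of the number of rounds and of the number of agents needed before anybody can act optimally. Also, the inputs on which $M$ does not halt cannot be computably enumerated. So for every sound, computably axiomatized theory, there is a $k$ such that the agents on the line fail to learn under $\nu_k$ and the theory cannot prove it.

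**REMARK 2 (Robustness)** Because of the margin, the tie-breaking rule is irrelevant. Moreover, there is an $\varepsilon>0$, independent of $k$ and $\mathcal G$, with the following property. We may change each agent's payoffs by at most $\varepsilon$, and each prior probability by a factor within $1\pm\varepsilon$, without changing any action. Indeed, if earlier strategies are unchanged, then each expected utility moves by $O(\varepsilon)$, and the claim follows by induction on time.

On lattices, and among environments with a margin, the problem is no harder than the halting problem. Let $U_t=\mathbb E\,u(\mathbf a_{i,t},\theta)$ and $U^\star=\mathbb E\max_a u(a,\theta)$. Assuming that some action is suboptimal in some state, let $\Delta$ be the least positive value of
$$\nu(\theta)\Big(\max_{a'}u(a',\theta)-u(a,\theta)\Big),\qquad a\in\mathcal A,\ \theta\in\Theta.$$

**PROPOSITION 1 (A certificate for learning)** *Let $\mathcal G$ be infinite and vertex-transitive, and let the environment have a positive margin on $\mathcal G$. The agents learn if and only if $U_t>U^\star-\Delta$ for some $t$.*

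The proof is in Appendix B. On $\mathbb Z^d$ or a regular tree, each $U_t$ can be computed by enumerating the signals in a ball. On these networks, GROUP-LEARNING for environments with a margin is therefore equivalent to the halting problem.

## 4. CONSTRUCTION OF THE ENVIRONMENT

### 4.1. *A Computation as a Sum of Vectors*

We draw $M$ as a directed graph. Its labels are vertices. Each increment, and each of the two branches of a test, becomes a path of three edges through two new vertices. We add a path of three edges from a new vertex $q_0$, through new vertices $q_1$ and $q_2$, to the initial label. The edges of each of these paths have *colors* 1, 2, 3, in that order.

A change of a counter is attached to the last edge of its path. The first inner vertex of each branch of a test carries a *guard*, which requires the tested counter to be zero or to be positive, as appropriate. We call the edges *instructions* and denote their set by $\Sigma$.

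The run of $M$ on $k$ is a walk $e_1,e_2,\ldots$ from $q_0$. The color of $e_t$ is congruent to $t$ modulo 3. If $M$ halts after $T$ steps, the walk ends at $f$ and has length $L=3T+3$.

Let $\mathbb Z^m$ have one *flow* coordinate for each vertex and one coordinate for each counter. Write $\mathbf 1_v$ for the unit flow vector at $v$. For an instruction $s$ from $v$ to $v'$, let $\psi(s)$ have flow part $\mathbf 1_{v'}-\mathbf 1_v$, and let its counter part be the change attached to $s$. For a finite multiset $w$ of instructions, put
$$\Phi(w)=(\mathbf 1_{q_0},k,0)+\sum_{s\in w}\psi(s).$$
Thus $\Phi(\{e_1,\ldots,e_t\})$ records the vertex and the counters after $t$ edges of the run.

Let $\Xi=\{-1,0,1\}^m$, and apply the sign function $\operatorname{sgn}$ coordinatewise. We define two subsets of $\Xi$, neither of which depends on $k$:

- $\Lambda$ consists of the vectors with flow part $\mathbf 1_v$, for some $v\notin\{q_0,f\}$, whose counter part satisfies the guard at $v$ if there is one;
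- $H$ consists of the vectors with flow part $\mathbf 1_f$.

**LEMMA 1 (Recognizing the next instruction)** *Let $w$ consist of $e_1,\ldots,e_{t-1}$ and one further instruction $s$. Then $\operatorname{sgn}\Phi(w)\in\Lambda\cup H$ if and only if $e_t$ exists and $s=e_t$. In that case it lies in $H$ exactly when $e_t$ ends at $f$. If instead $w$ is empty, or contains $e_1$ or $e_2$ more than once, then $\operatorname{sgn}\Phi(w)\notin\Lambda\cup H$.*

PROOF: Let $v$ be the vertex reached after $t-1$ edges. If $s$ does not start at $v$, then the flow coordinate at its tail is $-1$. If it does, the flow part is the unit vector at its head. At a test, exactly one of the two outgoing edges leads to a satisfied guard, and that edge is $e_t$. At any other vertex except $f$, the only outgoing edge is $e_t$, and its head has no guard.

The empty multiset has flow part $\mathbf 1_{q_0}$. Two copies of $e_1$ make the coordinate at $q_0$ negative. Two copies of $e_2$ make the sum of the coordinates at $q_0$ and $q_1$ negative. *Q.E.D.*

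### 4.2. *States and Signals*

Set
$$b=400m,\qquad \delta=\frac1{1000\,|\Sigma|\,b^6},\qquad R=10^4,\qquad p=\frac1{12(D+1)^2}.$$
A state is a tuple $\theta=(\xi,\varphi,\chi,K)$. Under $\nu_k$ its four parts are independent, with the following laws.

- The vector $\xi\in\Xi$ has probability proportional to $b^{-\|\xi-\Phi(\varnothing)\|^2}$. This is the only place where $k$ enters the environment.
- The bit $\varphi\in\{0,1\}$ equals one with probability $1/200$.
- The value $\chi\in\{0,1,2,3\}$ has probabilities proportional to $1,10^{-6},10^{-6},10^{-6}$.
- The vector $K$ consists of eleven independent uniform signs, called *keys*:
$$\kappa_0,\kappa_1,\kappa_2,\kappa_3,\quad \beta_1,\beta_2,\beta_3,\quad \alpha,\ \omega,\ \rho,\ \eta.$$

A signal gives its agent one of five *roles*: source, bystander, or carrier of color 1, 2, or 3. It also shows her the true values of the keys and products of keys listed in Table I.

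**TABLE I.** Roles.

| Role | Probability | Values shown |
|---|---|---|
| Source | $1/2$ | $\alpha$; $\omega\kappa_0$ |
| Carrier of color $c$ | $p$ if $\chi=c$, otherwise $p/R$ | $\kappa_j$ for $j\ne c$; $\beta_c$; $\omega\beta_{c'}$ for $c'\ne c$; $\rho$ |
| Bystander | the remainder | all $\kappa_j$; all $\omega\beta_c$; $\omega\alpha$; $\rho\eta$ |

The signal of a carrier also contains a *token*. Given that her color is $c$, the token is:

- an instruction $s$ of color $c$, with probability $\delta\, b^{2\langle\xi,\psi(s)\rangle}$;
- a *dud*, with probability $\varphi/2$;
- a *fuse*, with the remaining probability. A fuse also shows her $\omega\alpha$.

Since $|\langle\xi,\psi(s)\rangle|\le3$, the instructions have total probability at most $1/1000$. The law of a role depends only on $\chi$, and the law of a token given the role depends only on $(\xi,\varphi)$. The signals of one carrier and one bystander together determine $\eta$.

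**LEMMA 2 (The posterior stores the computation)** *Given the roles, suppose that the tokens of finitely many specified carriers are observed and form a multiset $w$ of instructions. Then the event that $\varphi=0$ and $\xi=\operatorname{sgn}\Phi(w)$ has posterior probability at least $0.99$.*

PROOF: The likelihood does not involve $\varphi$, so $\varphi$ keeps its prior law. The posterior of $\xi$ is proportional to
$$b^{-\|\xi-\Phi(\varnothing)\|^2}\prod_{s\in w}b^{2\langle\xi,\psi(s)\rangle}\ \propto\ b^{-\|\xi-\Phi(w)\|^2},$$
which is a product over coordinates. For an integer $y$, the minimum of $(x-y)^2$ over $x\in\{-1,0,1\}$ is attained at $\operatorname{sgn}y$, and the other two values are larger by at least one. Each coordinate of $\xi$ therefore differs from that of $\operatorname{sgn}\Phi(w)$ with probability at most $2/b$. The total error is at most $2m/b+1/200=1/100$. *Q.E.D.*

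### 4.3. *Actions and Utilities*

An action consists of a *form* from Table II and a claimed value for each key listed in its row. Its utility is the base payoff, minus 20 if any claim is false.

**TABLE II.** Actions. Here $c\in\{1,2,3\}$.

| Form | Keys claimed | Base payoff |
|---|---|---|
| Badge of color $c$ | $\kappa_j$ for $j\ne c$ | $0$ |
| Full badge | all $\kappa_j$ | $1$ |
| Alarm of color $c$ | $\beta_c$ | $3$ if $\chi\ne0$, otherwise $-1$ |
| Echo | $\alpha$ | $6$ |
| Pulse | $\alpha$ | $7$ if $\varphi=0$ and $\xi\in\Lambda$, otherwise $4$ |
| Halt | $\alpha,\rho$ | $7$ if $\varphi=0$ and $\xi\in H$, otherwise $4$ |
| Bet | $\omega$ | $8$ |
| Verdict | $\eta$ | $9$ |

There are $24+16+6+2+2+4+2+2=58$ actions. The true verdict is the unique optimal action in every state.

The parts work together as follows. A source starts a wave of echoes. One round later she decodes $\omega$ from a neighbor's badge and starts a wave of bets. Between the two waves, a carrier has one round in which she may pulse, and she does so if her instruction continues the computation. Bystanders and holders of fuses decode $\omega$ on contact, so they bet instead of imitating a pulse. Duds make a carrier's echo evidence that pulses do not pay. Badges and alarms prevent two computations from merging. Only a halt releases $\rho$, which bystanders need in order to decode $\eta$.

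## 5. THE ACTIONS OF THE BAYESIAN AGENTS

An agent *knows* a key if it is a product of values shown in her signal or claimed in actions that she has observed. She is *settled* if she knows $\omega$ or $\eta$. The two tables give the following facts.

**(K)** An agent knows $\omega$ exactly when she has seen a bet, or her signal shows some product $\omega x$ and she has seen a claim of $x$. She knows $\eta$ exactly when she has seen a verdict, or she is a bystander and has seen a halt. An unsettled agent knows only the keys that were shown or claimed individually.

Let $r(i)$ be the distance from $i$ to the nearest source, with $r(i)=\infty$ if there is none. If $1\le r(i)<\infty$, the *parents* of $i$ are her neighbors $j$ with $r(j)=r(i)-1$. A carrier $i$ is *crowded* if $B(i,1)$ contains two carriers of the same color, one of whom may be $i$.

**(A1: RELAY).** At time $t$, agent $i$ follows the first rule that applies, and makes only true claims.

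1. If she knows $\eta$, she gives the verdict.
2. If she knows $\omega$, she bets.
3. If she is a source, she echoes.
4. If $t<r(i)$, there are three cases. A carrier at time zero shows the badge of her color. A crowded carrier at a later time sounds the alarm of her color. Any other agent shows the full badge.
5. If $t=r(i)$, she checks two conditions: her token is $e_t$; and either $t=1$, or she has exactly one parent and that parent pulsed at time $t-1$. If both hold, she pulses, except that she halts if $e_t$ ends at $f$. Otherwise she echoes.

**PROPOSITION 2 (The relay is Bayesian)** *On every network with degrees at most $D$, and under every prior $\nu_k$, one of the five rules always applies. The action it prescribes is the Bayesian action, with margin $1/2$.*

Appendix A proves this proposition. We now deduce the main result.

PROOF OF THEOREM 1: Part 1 is contained in Proposition 2.

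Suppose that $M$ does not halt on $k$. Then no agent ever halts, so by (K) and induction on time no agent ever knows $\eta$ or gives a verdict. By Step 1 of Appendix A, a key that an agent does not know is uniform under her posterior. This proves part 2.

Suppose that $M$ halts, and let $L=3T+3$. A halt can occur only at time $L$, and only at distance $L$ from a source. This proves the last sentence of part 3.

For the lower bound on $\lambda$, take a unique shortest path $v_0,\ldots,v_{L+1}$. Consider the event that

- $v_0$ is a source;
- $v_j$ is a carrier with token $e_j$, for $1\le j\le L$;
- all other agents in $B(v_L,L)$ are bystanders.

This event fixes the roles and tokens of at most $(D+1)^L$ agents, and each prescribed value has positive probability in every state. So in every state its probability is at least some $\pi>0$ that depends only on $L$ and $D$.

We claim that on this event $v_L$ halts at time $L$. That action depends only on the signals in $B(v_L,L)$, so in proving the claim we may suppose that everybody else is a bystander. Then $r(z)=\operatorname{dist}(v_0,z)$ for all $z$. The path has no chords and its colors are cyclic, so nobody is crowded and there are no alarms.

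By (K), an agent can now become settled in only three ways. She has seen the action of a settled neighbor; or she is $v_0$ and the time is at least one; or she is a bystander $z$ who has seen a claim of $\alpha$, so that the time is at least $r(z)$. Suppose that $v_j$ is settled at time $j$, and trace the cause back. It cannot be $v_0$, since that would require $1+j\le j$. Hence some bystander $z$ satisfies
$$\operatorname{dist}(v_0,z)+\operatorname{dist}(z,v_j)\le j.$$
This contradicts the uniqueness of the shortest path from $v_0$ to $v_j$.

So $v_j$ is unsettled at time $j=r(v_j)$. By uniqueness again, her only parent is $v_{j-1}$. Rule 5 and induction on $j$ show that $v_1,\ldots,v_{L-1}$ pulse in turn and that $v_L$ halts. This proves the claim.

The bystander $v_{L+1}$ then learns $\eta$. By rule 1 and connectedness, every agent eventually gives the true verdict forever.

Finally, a unique shortest path of length $l$ contains $\lfloor l/(2L+2)\rfloor$ segments of the above kind whose balls $B(v_L,L)$ are disjoint. The corresponding events are independent given $\theta$. Since $2L+2=6T+8$, part 3 follows. *Q.E.D.*

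## 6. DISCUSSION AND FUTURE DIRECTIONS

On any fixed finite network, the outcome of the group decision process can be computed, because the agents' information partitions can be refined only finitely often. Theorem 1 shows that the behavior of large groups cannot be extrapolated from such computations. A decision problem may defeat every group up to an enormous size and then be solved, with high probability, by all sufficiently large cycles or tori. On the networks that we cover, every decidable sufficient condition for learning misses some environments in which the agents learn. Every decidable necessary condition admits some in which they do not.

The result concerns the long-run form of the aggregation question of Jadbabaie et al. (2017). It does not settle their round-by-round notion of perfect aggregation. Three further restrictions remain.

First, the keys require signals that are impossible in some states. We do not know whether learning is decidable when all signal probabilities are positive.

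Second, our state space is large and our utility function is artificial. The theorem of Mossel et al. (2014) shows that voting between two states behaves very differently, at least with non-atomic beliefs. It would be interesting to know how many states undecidability requires, and whether it persists when agents vote for the most likely state.

Third, part 3 of Theorem 1 needs long unique shortest paths, although parts 1 and 2 do not. It says nothing, for example, about the line in which every agent is replaced by two twins. Whether Corollary 1 holds on every infinite network of bounded degree is open.

## APPENDIX A: PROOF OF PROPOSITION 2

The *form* of a signal is its role together with its token, if any. The form of a history is obtained by erasing the values of all keys and products. Every assignment of signal forms to finitely many agents has positive probability, since all forms are possible when $\varphi=1$.

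We argue by induction on $t$. Assume that all agents have followed (A1) before time $t$, and fix an agent $i$ and a history of hers at time $t$.

**Step 1: Keys.** Under (A1) all claims are true, and the forms of the actions are functions of the forms of the signals. The vector $K$ is independent of $(\xi,\varphi,\chi)$ and the signal forms taken together. Hence, given the history, $K$ is uniform subject to the values shown or claimed. The posterior of $(\xi,\varphi,\chi)$ is obtained by conditioning on the form of the history alone.

In particular, a key that $i$ does not know is uniform under her posterior. An action that claims such a key, or misreports a known key, has expected utility at most $9-10=-1$. Every agent can obtain at least zero, by a badge or an echo. It therefore suffices to compare the expected base payoffs of the *available* forms, those whose keys she knows.

If she knows $\eta$, the verdict is best by at least one. If she knows $\omega$ but not $\eta$, the bet is best by at least one. This proves rules 1 and 2. From now on, assume that $i$ is unsettled at time $t$.

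**Step 2: Consequences of the earlier rounds.** The following statements hold in every signal profile consistent with her history.

**(a)** *If $\tau+\operatorname{dist}(z,i)\le t$, then $z$ is unsettled at time $\tau$.*

A settled agent stays settled, and her action settles all her neighbors in the next round.

**(b)** *If $i$ is a source, then $B(i,t)$ contains only sources. Otherwise $t\le r(i)$, and she knows $\alpha$ exactly when $t=r(i)$.*

Every agent other than a source claims $\kappa_0$ at time zero. So a source with such a neighbor is settled at time one. Together with (a), this gives the first assertion and the inequality $t\le r(i)$.

No agent $z$ claims $\alpha$ before time $r(z)$, so $i$ does not know it if $t<r(i)$. If $t=r(i)$, then her parents were unsettled at time $t-1$ by (a), and they claimed $\alpha$.

In particular, one of the five rules applies.

**(c)** *Given the roles, the form of her history depends only on her own token and on the tokens of agents $z$ with $r(z)+\operatorname{dist}(z,i)\le t$.*

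Under (A1), the token of $z$ matters only in rule 5, or through a fuse after $z$ has seen a claim of $\alpha$. Neither occurs before time $r(z)$, and any effect travels at most one edge per round.

**(d)** *There is no crowded carrier $y$ with $r(y)\ge2$ who has a neighbor $z$ of a different role with $\operatorname{dist}(z,i)\le t-2$.*

By (a), such a $y$ is unsettled at time one, so she sounds the alarm of her color $c$. Her neighbor $z$ is neither a source nor a carrier of color $c$, so the signal of $z$ shows $\omega\beta_c$. Thus $z$ is settled at time two, contrary to (a).

**(e)** *If $i$ is crowded and $t\ge3$, then all agents in $B(i,t-2)$ are carriers of her color.*

Otherwise take a nearest agent $z$ of a different role, and let $y$ precede $z$ on a shortest path from $i$. Then $y$ is crowded, because either $y=i$ or she has a neighbor of her own color. By (b), $r(y)\ge r(i)-(t-3)\ge3$. This contradicts (d).

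**Step 3: Sources.** If $i$ is a source, then by (b) there are no tokens in $B(i,t)$. Her posterior on $(\xi,\varphi)$ is the prior. By Lemmas 1 and 2 with $w$ empty, a pulse or a halt yields at most $4.03$. The echo yields 6, which proves rule 3.

**Step 4: Before contact.** Suppose that $t<r(i)$. By (b), only badges and alarms can be available.

An unsettled bystander has seen no alarm, so she knows no $\beta_c$. The full badge is best for her, by a margin of one.

An unsettled carrier has seen no alarm of another color, so the only alarm available to her is her own. By (c), the actions she has observed depend only on roles. Her own token carries no further information about $\chi$. At times $t\ge1$ she knows the roles in $B(i,1)$ from the initial badges, so she knows whether she is crowded. We consider three cases.

*Case 1: $t=0$.* For each color $c$, the likelihood ratio of $\chi=c$ to $\chi=0$ is at most $R$. Hence
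$$\mathbb P(\chi\ne0\mid\text{history})\le3\cdot10^{-6}R=0.03,\tag{A.1}$$
and the alarm yields at most $-0.88$. Her only available badge is that of her color. It yields zero, so she shows it.

*Case 2: $t\ge1$ and $i$ is not crowded.* Let $F$ be the event that $B(i,t)$ contains no source. Let $E$ be the event that $B(i,t-1)$ contains no crowded carrier.

Her history implies $F$ by (b). It also implies $E$. Otherwise, let $y$ be a nearest crowded carrier and let $z$ be the next agent on a shortest path toward $i$. Then $z$ is not crowded, so her role differs from that of $y$. We have $r(y)\ge2$ and $\operatorname{dist}(z,i)\le t-2$, contrary to (d).

Conversely, suppose that $F$ and $E$ hold and that $B(i,1)$ has the observed roles. Then no source or alarm can have affected her history. Each neighbor showed the badge of her role at time zero. Each showed the full badge afterwards, having learned any missing $\kappa_j$ from $i$. So, apart from her token, the form of her history is equivalent to the roles in $B(i,1)$ together with $F\cap E$.

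Now compare $\chi=c$ with $\chi=0$. The roles in $B(i,1)$ contribute a likelihood ratio of at most $R$, since color $c$ occurs at most once and bystanders are less likely under $\chi=c$. The absence of sources elsewhere has the same probability under both hypotheses.

Given that absence, the remaining roles can be coupled so that the profile under $\chi=0$ arises from the profile under $\chi=c$ by turning some carriers into bystanders. This operation preserves $E$. Thus $E$ contributes a ratio of at most one, and (A.1) holds again.

She has a neighbor whose badge showed her missing key. The full badge is therefore available, and it is best by a margin of one.

*Case 3: $t\ge1$ and $i$ is crowded.* Let $c$ be a color that occurs twice in $B(i,1)$. Take any profile of roles on $B(i,t)$ consistent with her history, and let $n\ge2$ be its number of carriers of color $c$. Then
$$|B(i,t)|\le(D+1)^2n.$$
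For $t\le2$ this follows from the degree bound, and for $t\ge3$ it follows from (e).

In the likelihood ratio of $\chi=c$ to $\chi=0$, each carrier of color $c$ contributes $R$, and each other agent contributes at least $1-6p$. Since $(1-6p)^{(D+1)^2}\ge1/2$, the ratio is at least $(R/2)^n\ge R^2/4$.

This holds for every consistent profile. So the posterior odds of $\chi=c$ to $\chi=0$ are at least $10^{-6}R^2/4=25$. The alarm yields more than $2.8$, while a badge yields at most one.

This completes the proof of rule 4.

**Step 5: First contact.** Suppose that $t=r(i)\ge1$. She knows $\alpha$, so the echo is available and beats every badge and alarm by at least three. It remains to compare the echo with the pulse and the halt.

Her history identifies her parents, as the neighbors who claimed $\alpha$ at time $t-1$. Condition further on any profile of roles in $B(i,t)$ consistent with the history. We prove bounds that hold for each such profile, and hence also after averaging.

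Let $I$ be the set of agents other than sources who lie on a shortest path from $i$ to a nearest source. It contains $i$ and is determined by the roles. By (c), the history depends on the tokens only through those in $I$. Every $z\in I$ is unsettled at time $r(z)$ by (a), and has seen a claim of $\alpha$ by then. So every member of $I$ is a carrier whose token is an instruction or a dud.

*Case 1: her token is a dud, or $t\ge2$ and some parent echoed at time $t-1$.* We show that $\varphi=1$ has posterior probability at least $2/3$. This is immediate if her own token is a dud.

Otherwise, let $j$ be a parent who echoed. Take any assignment of tokens to $I$ that is consistent with the history, and replace the token of $j$ by a dud. Agent $j$ still echoes at time $t-1$, and no other action up to that time changes. So the new assignment is also consistent with the history.

Fix $\xi$. Under $\varphi=0$, the consistent assignments of positive probability contain only instructions. Group them by their restrictions to $I\setminus\{j\}$. Each such restriction has the same probability under both values of $\varphi$. Within a group, the possible tokens of $j$ have total probability at most $1/1000$ under $\varphi=0$. The dud alone has probability $1/2$ under $\varphi=1$.

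For every $\xi$, the likelihood of the history under $\varphi=0$ is therefore at most $1/500$ times its likelihood under $\varphi=1$. The posterior odds of $\varphi=0$ are at most $199/500<1/2$, as claimed.

A pulse or a halt now yields at most $4+3\cdot\frac13=5$. She echoes, as rule 5 prescribes.

*Case 2: her token is an instruction $s$, and either $t=1$ or every parent pulsed or halted at time $t-1$.* Applying rule 5 repeatedly to earlier rounds shows that each $z\in I\setminus\{i\}$ holds the token $e_{r(z)}$. So exactly one assignment of tokens to $I$ is consistent with the history. Let $w$ be its multiset of instructions.

By Lemma 2, the pulse yields at least $6.97$ if $\operatorname{sgn}\Phi(w)\in\Lambda$, and at most $4.03$ otherwise. The same holds for the halt with $H$ in place of $\Lambda$. Both forms are available, since every carrier knows $\rho$.

Suppose that $t=1$ or that she has exactly one parent. By rule 5, $I$ is then a single path, and $w$ consists of $e_1,\ldots,e_{t-1}$ and $s$. By Lemma 1, she pulses or halts as prescribed if $s=e_t$, and she echoes otherwise.

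Suppose finally that $t\ge2$ and that she has at least two parents. They all hold $e_{t-1}$, so $i$ is crowded. If $t\ge4$, then $B(i,2)$ contains holders of both $e_{t-1}$ and $e_{t-2}$. These have different colors, contrary to (e). Hence $t\in\{2,3\}$, and $w$ contains $e_1$ or $e_2$ more than once. By Lemma 1 she echoes, as prescribed.

In every case the prescribed action is best by at least $1/2$. This completes the induction. *Q.E.D.*

## APPENDIX B: PROOF OF PROPOSITION 1

The argument combines the imitation principle (Gale and Kariv (2003); Rosenberg et al. (2009)) with the conditional independence of distant agents used by Mossel et al. (2014).

Let $\gamma$ be the margin. Since best actions are unique, the process respects the automorphisms of $\mathcal G$, and $U_t$ does not depend on the agent. If $j$ is $i$ or a neighbor of $i$, then $i$ knows $\mathbf a_{j,t}$ at time $t+1$ and could copy it. Hence
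$$U_{t+1}-U_t\ \ge\ \gamma\,\mathbb P(\mathbf a_{i,t+1}\ne\mathbf a_{j,t}).$$
The sequence $U_t$ is bounded, so these probabilities are summable. By the Borel–Cantelli lemma and connectedness, almost surely every agent's actions are eventually equal to one common action $\mathbf a_\infty$.

The probability $\varepsilon_t=\mathbb P(\mathbf a_{i,t}\ne\mathbf a_\infty)$ does not depend on $i$ and tends to zero. Take two agents at distance greater than $2t$. Given $\theta$, their actions at time $t$ are independent and identically distributed. They differ with overall probability at most $2\varepsilon_t$. Letting $t\to\infty$ gives
$$\sum_{a}\mathbb P(\mathbf a_\infty=a\mid\theta)^2=1\qquad\text{for every }\theta.$$
So $\mathbf a_\infty=g(\theta)$ almost surely for some function $g$, and $U_t$ increases to $\mathbb E\,u(g(\theta),\theta)$. This limit equals $U^\star$ if the agents learn, and is at most $U^\star-\Delta$ otherwise. *Q.E.D.*
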